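\documentclass{amsart}
\usepackage{amssymb,amsmath}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Exact worst-case tails for chaos]{Chaos based on sampling without replacement: exact worst-case tails at large lattice thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a chaos of order 2 with coefficients in $[-1,1]$, whose signs come from sampling half of $n$ indices without replacement. We find the largest possible probability that it reaches $t^2-n$, for every even $t$ between $K\sqrt n$ and $n$, where $K$ is an absolute constant. The maximum is exactly a two-sided $p$-value of Fisher's exact test. We identify all the maximizers, prove a stability bound, and obtain the analogous result for Rademacher chaos. As a consequence, the best constant in the threshold of the exponential inequality of Hodara and Reynaud-Bouret is $2$.
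\end{abstract}

\maketitle

\section{Introduction}

In Fisher's tea tasting experiment \cite{Fisher}, half of the cups are selected at random and the permutation distribution is hypergeometric. Kernel two-sample tests apply the same randomization to a U-statistic of order 2 (see for instance \cite{FLLR}). The permutation distribution is then that of a chaos whose coefficients depend on the data, and non-asymptotic results require bounds on its tail.

Hodara and Reynaud-Bouret \cite{HRB} gave such a bound. If $Z$ is this chaos, for two samples of size $n/2$ and coefficients bounded by $M>0$, they proved that for some absolute constants $c_0$ and $C_0$,
\begin{equation}\label{HRB}
\P\big(Z\geq c_0\, nM(x+\log n)\big)\leq C_0e^{-x},\qquad x>0.
\end{equation}
The logarithm can be removed by the Hanson--Wright inequalities for dependent vectors of \cite{Ada,SS}. Related bounds are proved in \cite{KBW} for permuted two-sample U-statistics and in \cite{ZXDH} for double-indexed permutation statistics. For independent signs, optimal constants in the exponent are also known \cite{Major,Sko}. These results do not determine the largest value of the tail probability itself. The closest exact result that we know concerns linear forms in independent variables: Dzindzalieta, Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{DJS} showed that simple random walks have the largest tails among walks with bounded symmetric steps.

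Our purpose is to find how far \eqref{HRB} can be improved. Fisher's experiment is itself a chaos with coefficients $\pm1$, so it gives a lower bound for any inequality of this kind. We prove that this lower bound is the exact answer at every threshold $t^2-n$ with $t$ even and $K\sqrt n\leq t\leq n$. This range goes from probabilities of constant order down to the last atom. The coefficients are arbitrary in $[-1,1]$, with no condition of rank or positivity.

An exact statement leaves no room for the constant factor lost in Markov's inequality. The main argument is instead a monotone coupling of conditional distributions, in the spirit of Lubell's random chains \cite{Lubell}. Along this chain, the tail of the chaos is bounded by a hypergeometric tail evaluated at a stopping time, and optional stopping cancels the first-order fluctuations.

\section{Notation and main result}

Throughout, $n=2p$ is even and $\eps$ is uniform among the vectors of $\{-1,1\}^n$ with sum zero. For real numbers $(a_{ij})_{i\neq j}$, let
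$$Z=\sum_{i\neq j}a_{ij}\eps_i\eps_j .$$

\subsection{Bootstrap point of view}

If $a_{ij}=g(X_i,X_j)$, then $Z$ has the permutation distribution, given the observations, of the two-sample statistic with kernel $g$. Suppose that the kernel only records whether two observations share a binary feature. Then $a_{ij}=s_is_j$ for some $s\in\{-1,1\}^n$, and $Z=\langle s,\eps\rangle^2-n$.

For an even integer $0<t\leq n$, let $k(t)\in\{0,1\}$ be the parity of $(n-t)/2$. Let $s^*\in\{-1,1\}^n$ have $p+k(t)$ coordinates equal to $1$, so that $t$ is a possible value of $\langle s^*,\eps\rangle$. Define
$$H_n(t)=\P\big(|\langle s^*,\eps\rangle|\geq t\big).$$
Equivalently, $H_n(t)=\P(|W-\E W|\geq t/4)$, where $W$ counts the marked items in a sample of size $p$ drawn without replacement from $n$ items, of which $p+k(t)$ are marked. This is a two-sided $p$-value of Fisher's exact test.

\subsection{Rademacher chaos}

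For i.i.d. Rademacher variables $\eps_i'$, we put
$$Z'=\sum_{i\neq j}a_{ij}\eps'_i\eps'_j,\qquad H_n'(t)=\P\big(|\eps_1'+\dots+\eps_n'|\geq t\big).$$
Expanding the powers shows that, over $|a_{ij}|\leq1$, each moment of $Z'$ is largest when all the $a_{ij}$ equal $1$. This gives Chernoff bounds, but not a comparison of the tails.

\subsection{Main result}

We measure the distance to the above examples by
$$\beta=\min_{s\in\{-1,1\}^n}\frac1{n^2}\sum_{i\neq j}|a_{ij}-s_is_j|.$$

\begin{theo}\label{main}
There are absolute constants $K,c>0$ with the following property. If $n$ and $t$ are even, $K\sqrt n\leq t\leq n$ and $\max_{i\ne j}|a_{ij}|\leq1$, then
\begin{equation}\label{stab}
\P(Z\geq t^2-n)\leq H_n(t)\,e^{-c\beta t^2/n}.
\end{equation}
Moreover,
\begin{equation}\label{exact}
\max_{|a_{ij}|\leq 1}\P(Z\geq t^2-n)=H_n(t),
\end{equation}
and the maximizers are exactly the families $a_{ij}=s_is_j$ with $s\in\{-1,1\}^n$ and $|\sum_i s_i|=2k(t)$.
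\end{theo}

\begin{theo}\label{rad}
Under the assumptions of Theorem \ref{main}, with suitable absolute constants $K,c>0$,
$$\P(Z'\geq t^2-n)\leq H_n'(t)\,e^{-c\beta t^2/n}.$$
Equality holds when $\beta=0$.
\end{theo}

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that, if $\max_{i\ne j}|a_{ij}|\leq M$ with $M>0$, then for all even $n$ and all $x>0$,
$$\P(Z\geq 2nMx)\leq \frac{C}{\sqrt{1+x}}\,e^{-x}.$$
For fixed $x$ with $2x+1>K^2$,
$$\lim_{n\to\infty}\max_{|a_{ij}|\leq1}\P(Z\geq 2nx)=\P(\chi_1^2\geq 2x+1),$$
so the order $e^{-x}/\sqrt{x}$ is optimal. The smallest $c_0$ for which \eqref{HRB} holds with some absolute $C_0$ is $c_0=2$.
\end{corollary}

Neither restriction on the threshold in Theorem \ref{main} can be dropped. If all the $a_{ij}$ equal $-1$, then $Z=n$ almost surely, so \eqref{exact} fails for $4\leq t\leq\sqrt{2n}$. Between the thresholds $t^2-n$, the families $s_is_j$ need not be extremal, as shown in Section \ref{example}. We have not computed $K$, so we make no claim about a prescribed level such as $5\%$.

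\section{Proof}

We write $m=t/n$ and $L=t^2/n$. Since $L\leq t\leq n$, both $t$ and $n$ are large when $L$ is. The positive constants $c,C$ may change from line to line. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the Euclidean, operator and Hilbert--Schmidt norms.

\subsection{Coupling}\label{coupling}

Let $|a_{ij}|\leq1$. Since $|a_{ij}-s_is_j|=1-a_{ij}s_is_j$, symmetrizing the coefficients changes neither $Z$ nor $\beta$. Let $A$ be the symmetrized matrix, completed by $a_{ii}=1$, and let $Q=\eps^\top A\eps=Z+n$. Then
$$\|A\|\leq\|A\|_{HS}\leq n,\qquad \max_{s\in\{-1,1\}^n}s^\top As=(1-\beta)n^2 .$$
The maximum is at least $\tr A>0$, so $\beta\leq1$. Fix a maximizer $s$. Up to a global sign, it has $p+k$ coordinates equal to $1$, with $k\geq0$. Put
$$b_{ij}=1-a_{ij}s_is_j\in[0,2],\qquad r_i=\sum_jb_{ij},\qquad y_i=s_i\eps_i,\qquad S=\sum_iy_i .$$
The symmetric matrix $B=(b_{ij})$ has zero diagonal, and
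\begin{equation}\label{Q}
Q=Q(y)=S^2-y^\top By,\qquad \sum_ir_i=\beta n^2,\qquad \|B\|_{HS}^2\leq2\beta n^2 .
\end{equation}
We also have
\begin{equation}\label{rows}
r_i\leq n,\qquad \sum_ir_i^2\leq\Big(\frac34+2\beta\Big)\beta n^3 .
\end{equation}
Indeed, reversing $s_i$ cannot increase $s^\top As$, so $\sum_{j\neq i}a_{ij}s_is_j\geq0$ and $r_i\leq n-1$. The set $T=\{i:r_i>n/2\}$ has at most $2\beta n$ elements. By symmetry of $B$,
$$2\sum_{i\in T}r_i\leq\sum_{i,j}b_{ij}+\sum_{i,j\in T}b_{ij}\leq(\beta+8\beta^2)n^2.$$
The second bound follows from $\sum_i r_i^2\leq\frac n2\sum_ir_i+\frac n2\sum_{i\in T}r_i$.

The blocks $I_1=\{i:s_i=1\}$ and $I_2=\{i:s_i=-1\}$ have sizes $n_1=p+k$ and $n_2=p-k$. Since $\eps$ has sum zero, the sum of $y$ on each block is $S/2$. Given $S=\ell$, the two blocks are independent, and the negative coordinates in $I_\alpha$ form a uniform subset of size
$$d_\alpha(\ell)=n_\alpha/2-\ell/4 .$$
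We call the possible values of $S$ \emph{levels}. They are congruent to $n+2k$ modulo $4$, and a level $\ell$ has probability
$$\pi_k(\ell)=\binom{n_1}{d_1(\ell)}\binom{n_2}{d_2(\ell)}\Big/\binom np .$$
We set $\pi_k(\ell)=0$ if $\ell$ is not a level.

The conditional distributions are coupled by a Markov chain $(y^\ell)$. Start from the conditional distribution at the lowest level. To pass from $y^\ell$ to $y^{\ell+4}$, choose independently and uniformly one negative coordinate in each block, and make it positive. Then $y^\ell$ has the law of $y$ given $S=\ell$.

For even $\ell\geq0$, define
$$\pi(\ell)=\pi_0(\ell)+\pi_1(\ell),\qquad G(\ell)=\sum_{i\geq0}\pi(\ell+4i).$$
At most one term in $\pi(\ell)$ is nonzero, and $H_n(t)=2G(t)$. The coupling gives the following estimate, which is the main step. In the three propositions, $t\leq n$ is even.

\begin{proposition}\label{near}
For each $\kappa\in(0,1/2)$ there are $\eta\in(0,\kappa)$ and $L_0$ such that, if $t\leq(1-\kappa)n$, $L\geq L_0$, $0<\beta\leq\eta^4$ and $k\leq\eta n$, then
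$$\P(Q\geq t^2,\ S\geq0)\leq G(t)e^{-\beta L/80}.$$
\end{proposition}

The other two cover the largest thresholds and the matrices far from the extremal ones.

\begin{proposition}\label{edge}
There are absolute constants $\kappa\in(0,1/40)$ and $L_0$ such that, if $t\geq(1-\kappa)n$, $L\geq L_0$, $0<\beta\leq\kappa$ and $k\leq\kappa n$, then
$$\P(Q\geq t^2,\ S\geq0)\leq G(t)e^{-\beta L/2}.$$
\end{proposition}

\begin{proposition}\label{far}
For each $\delta\in(0,1/2)$ there is $L_0$ such that, if $L\geq L_0$, at least one of the following holds:
\begin{itemize}
\item[(i)] $\beta\leq4\sqrt\delta$ and $k\leq\delta^{1/8}n$;
\item[(ii)] $\P(Q\geq t^2)\leq G(t)e^{-\delta L/10}$.
\end{itemize}
\end{proposition}

\subsection{Preliminary estimates}

For $0\leq z\leq1$, let
$$\phi(z)=\sup_{\lambda\geq0}(\lambda z-\log\cosh\lambda)=\sum_{i\geq1}\frac{z^{2i}}{2i(2i-1)},$$
and let $\phi(z)=+\infty$ for $z>1$. On $[0,1]$ we have $z^2/2+z^4/12\leq\phi(z)\leq z^2\log2$. Also $\phi(\lambda z)\geq\lambda^2\phi(z)$ for $\lambda\geq1$. Put $\rho(\ell)=\pi(\ell+2)/\pi(\ell)$, with $\rho(\ell)=0$ for $\ell\geq n$.

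\begin{lemma}\label{hyp}
Let $\ell$ be even.
\begin{itemize}
\item[(a)] If $2\sqrt n\leq\ell\leq n$, then $\pi_k(\ell)\leq\pi(\ell)$, with strict inequality if $k\geq2$.
\item[(b)] For $1\leq d\leq p$, we have $d/(2n)\leq\rho(n-2d)\leq8d/n$.
\item[(c)] If $C\sqrt n\leq\ell\leq n$, then $G(\ell+2)<G(\ell)$ and
$$\frac{G(\ell+2)}{G(\ell)}=\frac{n-\ell}{n+\ell}+O\Big(\frac1\ell\Big),\qquad
c\frac{\sqrt n}{\ell}e^{-n\phi(\ell/n)}\leq G(\ell)\leq C\frac{\sqrt n}{\ell}e^{-\ell^2/(2n)}.$$
\item[(d)] For each $\kappa\in(0,1)$ there is $C_\kappa$ such that $G(\ell)G(\ell+4)\leq G(\ell+2)^2$ whenever $C_\kappa\sqrt n\leq\ell\leq(1-\kappa/2)n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $z=\ell/2$ and $\psi(x)=x(x-1)/(x^2-z^2)$. If $\pi_{k+2}(\ell)>0$, then
$$\frac{\pi_{k+2}(\ell)}{\pi_k(\ell)}=\frac{\psi(p+k+2)}{\psi(p-k)},\qquad z<p-k<p+k+2\leq n.$$
The derivative of $\psi$ has the sign of $x^2-(2x-1)z^2$, which is negative on $(z,n]$ because $z^2\geq n$. So the ratio is less than $1$, and we conclude by induction on $k$.

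(b) For integers $f$, the definitions give
\begin{equation}\label{pi}
\pi(n-4f)=\frac{\binom pf^2}{\binom np},\qquad
\pi(n-4f-2)=\frac{p+1}{p}\,\frac{\binom pf\binom p{f+1}}{\binom np}.
\end{equation}
Hence
$$\rho(n-2d)=\Big(\frac{p+1}p\Big)^{(-1)^d}\frac{f}{p+1-f},\qquad f=\lceil d/2\rceil .$$
This proves (b). It also shows that for $0\leq\ell\leq n$,
\begin{equation}\label{rho}
\rho(\ell)=\frac{n-\ell}{n+\ell}+O\Big(\frac1n\Big),\qquad \rho(\ell+2)\leq\frac p{p+1}\rho(\ell).
\end{equation}
For the last inequality, passing from $d=2f$ to $2f-1$ multiplies $\rho$ by $(1+1/p)^{-2}$. For $f\geq1$, passing from $2f+1$ to $2f$ multiplies it by $(1+1/p)^2$ and divides it by
$$1+\frac{p+1}{f(p-f)}\geq\Big(1+\frac2p\Big)^2\geq\Big(1+\frac1p\Big)^3 .$$

(c) Let $J$ have the law $\P(J=i)=\pi(\ell+4i)/G(\ell)$, $i\geq0$, and let $F=\rho(\ell+4J)$. By \eqref{rho}, $\rho(\ell')\leq1-\ell/(2n)$ for all even $\ell'\geq\ell$. Thus $\P(J\geq i)\leq(1-\ell/(2n))^{2i}$, and
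\begin{equation}\label{F}
\E\Big(F-\frac{n-\ell}{n+\ell}\Big)^2\leq \frac C{n^2}\E(1+J)^2\leq\frac C{\ell^2}.
\end{equation}
Since $G(\ell+2)/G(\ell)=\E F$, the first two claims follow. The estimate of this ratio gives $\pi(\ell)=G(\ell)-G(\ell+4)\leq C(\ell/n)G(\ell)$, and the bound on $\rho$ gives $G(\ell)\leq(2n/\ell)\pi(\ell)$. By Stirling's formula in \eqref{pi}, $\pi(\ell)$ is within absolute factors of
$$\frac{\sqrt n}{n-\ell+1}e^{-n\phi(\ell/n)}.$$
Both bounds on $G$ follow, since $ne^{-\ell^4/(12n^3)}/(n-\ell+1)$ is bounded.

(d) In this range \eqref{F} gives $\E F\geq\kappa/8$ and $\mathrm{Var}(F)\leq C/\ell^2\leq(\E F)^2/p$, if $C_\kappa$ is large. By \eqref{rho},
$$\frac{G(\ell+4)}{G(\ell)}=\E\big[F\rho(\ell+4J+2)\big]\leq\frac p{p+1}\E F^2\leq(\E F)^2 .$$
This is (d).
\end{proof}

We also need some known inequalities. Let $y$ be a random sign vector made of one or two independent blocks, each uniform among the sign vectors with a prescribed sum. Let $\xi=y-\E y$. For every vector $u$, every matrix $D$ and every $x>0$,
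\begin{align}
\P(|\langle u,\xi\rangle|\geq x)&\leq Ce^{-cx^2/|u|^2},\label{lin}\\
\P(|\xi^\top D\xi-\E\xi^\top D\xi|\geq x)&\leq C\exp\Big(-c\min\Big(\frac{x^2}{\|D\|_{HS}^2},\frac x{\|D\|}\Big)\Big).\label{HW}
\end{align}
Indeed, for one block, every convex $1$-Lipschitz function $f$ satisfies $\P(|f-\E f|\geq x)\leq2e^{-cx^2}$ with $c$ absolute. This is \cite[Corollary 1.8]{SS}, with the median replaced by the mean. The property extends to two blocks by conditioning, since a partial expectation of $f$ is convex and $1$-Lipschitz. It contains \eqref{lin}, and it implies \eqref{HW} by \cite[Theorem 2.3]{Ada}.

Next, for $\lambda_i\geq0$,
\begin{equation}\label{neg}
\E\prod_ie^{\lambda_i1_{y_i=-1}}\leq\prod_i\E e^{\lambda_i1_{y_i=-1}} .
\end{equation}
To see this, expand $\prod_i(1+(e^{\lambda_i}-1)1_{y_i=-1})$ and use $\P(y_i=-1\ \forall i\in I)\leq\prod_{i\in I}\P(y_i=-1)$.

Finally, a random sign $\sigma$ with mean $z\in(0,1)$ satisfies the Kearns--Saul inequality \cite{KS}: for all real $\lambda$,
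\begin{equation}\label{KS}
\E e^{\lambda(\sigma-z)}\leq e^{\lambda^2V(z)/2},\qquad V(z)=\frac z{\artanh z}.
\end{equation}
It is the tangent line inequality for the concave function $x\mapsto\log\cosh\sqrt x$ at $x=(\artanh z)^2$.

\subsection{Proof of Proposition \ref{near}}

Here constants may depend on $\kappa$ but not on $\eta$. We choose $\eta$ small, and then $L_0\geq8/\eta$ large.

Let $\Lambda$ be the set of levels with $|\ell-t|\leq\eta t$, and let $\ell_1=\max\Lambda$. For every real $\ell$ with $|\ell-t|\leq\eta t$ we have $d_\alpha(\ell)\geq cn$. Hence $\Lambda$ contains all integers of this interval congruent to $n+2k$ modulo $4$, and $\ell_1\geq(1+\eta/2)t$.

Put $v_i=1/(2n_\alpha)=(1+O(\eta))/n$ for $i\in I_\alpha$, so that $\E y^\ell=\ell v$. Let $\xi^\ell=y^\ell-\ell v$, $u=Bv$ and $b=v^\top Bv$. By \eqref{Q},
\begin{equation}\label{dec}
Q(y^\ell)=\ell^2-\ell^2b-2\ell\langle u,\xi^\ell\rangle-(\xi^\ell)^\top B\xi^\ell .
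\end{equation}
By \eqref{Q} and \eqref{rows},
\begin{equation}\label{u}
b=(1+O(\eta))\beta,\qquad u_i\geq0,\qquad\sum_iu_i\leq C\beta n,\qquad|u|^2\leq\Big(\frac34+C\eta\Big)\beta n .
\end{equation}

\medskip
\noindent\emph{Step 1: deviations at a fixed level.}
Let $B_{\alpha\alpha'}$ be the restriction of $B$ to $I_\alpha\times I_{\alpha'}$, extended by zero. Let $D$ be $B$ or one of these four matrices. Distinct coordinates of $y^\ell$ have covariance $O(1/n)$, so $|\E(\xi^\ell)^\top D\xi^\ell|\leq C\beta n$. By \eqref{HW}, at every level and for all $x>0$,
\begin{equation}\label{quad}
\P\big(|(\xi^\ell)^\top D\xi^\ell|\geq x\sqrt\beta\, n\big)\leq Ce^{-cx}.
\end{equation}
For a level $0\leq\ell\leq2t$ we have $\ell^2b\leq\eta t^2/3$. Therefore \eqref{dec}, \eqref{lin} and \eqref{quad} give
\begin{equation}\label{out}
\P\big(|Q(y^\ell)-\ell^2|\geq\eta t^2\big)\leq Ce^{-c\eta^2L/\beta}+Ce^{-c\eta L/\sqrt\beta}\leq\beta e^{-2L}.
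\end{equation}
The last inequality holds for small $\eta$, because $\eta/\sqrt\beta\geq\beta^{-1/4}\geq1/\eta$. Lemma \ref{hyp}(c) gives $G(t)\geq e^{-L}$ for large $L$, so
\begin{equation}\label{below}
\P\big(Q\geq t^2,\ 0\leq S<(1-\eta)t\big)\leq\beta e^{-L}G(t).
\end{equation}

\medskip
\noindent\emph{Step 2: a stopping time.}
Let $\mathcal E$ be the event that $Q(y^\ell)\geq t^2$ for some $\ell\in\Lambda$. On $\mathcal E$, let $\tau$ be the first such level. Off $\mathcal E$, let $\tau=\ell_1$. Since $\ell_1^2-t^2\geq\eta t^2$, \eqref{out} gives $\P(\mathcal E^c)\leq\beta e^{-2L}$. By Lemma \ref{hyp}(a),
$$\P\big(Q\geq t^2,\ S\geq(1-\eta)t\big)=\E\sum_{\ell\geq(1-\eta)t}\pi_k(\ell)1_{Q(y^\ell)\geq t^2}\leq\E\sum_{\ell\geq\tau}\pi_k(\ell)\leq\E G(\tau).$$

Put $h=\frac12\log(G(t)/G(t+2))$. By Lemma \ref{hyp}(c) and $1/t=m/L$,
\begin{equation}\label{h}
h=(1+O(\eta))\artanh m,\qquad\text{hence}\qquad m/2\leq h\leq Cm .
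\end{equation}
By Lemma \ref{hyp}(d), $G(\ell)\leq G(t)e^{-h(\ell-t)}$ for $\ell\in\Lambda$. Together with \eqref{below}, this yields
\begin{equation}\label{red}
\P(Q\geq t^2,\ S\geq0)\leq G(t)\Big(\E\big[e^{-h(\tau-t)}1_{\mathcal E}\big]+2\beta e^{-L}\Big).
\end{equation}

\medskip
\noindent\emph{Step 3: martingales.}
All processes below are indexed by $\Lambda$, with the filtration of the chain. For $i\in I_\alpha$, let
$$q_i(\ell)=\frac{d_\alpha(\ell)}{n_\alpha},\qquad\zeta_i^\ell=\frac{1_{y_i^\ell=-1}}{q_i(\ell)}.$$
In one step, a negative coordinate of $I_\alpha$ stays negative with probability $1-1/d_\alpha(\ell)$, and two such coordinates both do so with probability $1-2/d_\alpha(\ell)$. The blocks evolve independently. Hence $\zeta_i^\ell$ and, for $i\neq j$, $\zeta_i^\ell\zeta_j^\ell/\E[\zeta_i^\ell\zeta_j^\ell]$ are martingales with mean $1$. They are bounded by a constant, and $\E[\zeta_i^\ell\zeta_j^\ell]=1+O(1/n)$. Thus
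$$X_i^\ell=2q_i(t)(1-\zeta_i^\ell),\qquad
X_{ij}^\ell=4q_i(t)q_j(t)\Big(1-\zeta_i^\ell-\zeta_j^\ell+\frac{\zeta_i^\ell\zeta_j^\ell}{\E[\zeta_i^\ell\zeta_j^\ell]}\Big)$$
are bounded centered martingales, with $X_{ij}^\ell=X_i^\ell X_j^\ell+O(1/n)$. Note that $q_i(t)$ is defined by its formula even if $t$ is not a level. Set
$$M^\ell=\sum_iu_iX_i^\ell,\qquad N_{\alpha\alpha'}^\ell=\frac1n\sum_{\substack{i\in I_\alpha,\ j\in I_{\alpha'}\\ i\neq j}}b_{ij}X_{ij}^\ell,$$
and let $N^\ell=\sum_{\alpha,\alpha'}N_{\alpha\alpha'}^\ell$ and $Y^\ell=\sum_{\alpha,\alpha'}|N_{\alpha\alpha'}^\ell|$.

Write $\omega=|\ell-t|/t\leq\eta$. For $i\in I_\alpha$ we have $\xi_i^\ell=\theta_\alpha X_i^\ell$, where $\theta_\alpha=d_\alpha(\ell)/d_\alpha(t)=1+O(\omega m)$. Therefore, with deterministic bounds on the errors,
\begin{equation}\label{approx}
\langle u,\xi^\ell\rangle=M^\ell+O(\eta\beta t),\qquad
(\xi^\ell)^\top B_{\alpha\alpha'}\xi^\ell=n\theta_\alpha\theta_{\alpha'}N_{\alpha\alpha'}^\ell+O(\beta n).
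\end{equation}

Suppose that $Q(y^\ell)\geq t^2$. Dividing \eqref{dec} by $2\ell$ and using $\ell^2-t^2=2\ell(\ell-t)-(\ell-t)^2$, we get
$$\ell-t\geq\frac{(\ell-t)^2}{2\ell}+\frac{\ell b}2+\langle u,\xi^\ell\rangle+\frac{(\xi^\ell)^\top B\xi^\ell}{2\ell}.$$
We multiply by $h$ and apply \eqref{u}, \eqref{h} and \eqref{approx}. Since $ht\geq L/2\geq4/\eta$, the first term on the right becomes at least $\omega^2$, and an error $O(\beta)$ is $O(\eta ht\beta)$. So
$$h(\ell-t)\geq\omega^2+\Big(\frac12-C\eta\Big)ht\beta+hM^\ell+\frac h{2m}N^\ell-C\omega Y^\ell .$$
As $\omega\leq1$, we have $C\omega Y-\omega^2\leq C'\min(Y,Y^2)$ for all $Y\geq0$. Define
$$R^\ell=-\frac h{2m}N^\ell+C'\min\big(Y^\ell,(Y^\ell)^2\big).$$
We have shown that on $\mathcal E$,
\begin{equation}\label{hit}
-h(\tau-t)\leq-\Big(\frac12-C\eta\Big)ht\beta-hM^\tau+R^\tau .
\end{equation}

\medskip
\noindent\emph{Step 4: optional stopping.}
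For $\lambda\geq0$, the process $e^{-\lambda M^\ell}$ is a submartingale. The means $\ell_1v_i=(1+O(\eta))m$ lie in $(0,1-\kappa/2]$, where $V$ is Lipschitz and bounded away from zero. By \eqref{h}, $V(\ell_1v_i)=(1+O(\eta))m/h$. Optional stopping, followed by \eqref{neg}, \eqref{KS} and \eqref{u}, gives
$$\E e^{-\lambda M^\tau}\leq\E e^{-\lambda M^{\ell_1}}\leq\exp\Big(\frac{\lambda^2}2\,\frac mh\Big(\frac34+C\eta\Big)\beta n\Big).$$
With $\lambda=8h/7$,
\begin{equation}\label{M}
\big(\E e^{-8hM^\tau/7}\big)^{7/8}\leq\exp\Big(\Big(\frac37+C\eta\Big)ht\beta\Big).
\end{equation}

Next, $\E N^\tau=0$, so $\E R^\tau\leq C\E(Y^\tau)^2$. Also $|R^\tau|\leq CY^\tau$. We use $e^x\leq1+x+x^2e^{|x|}$, and then the fact that an increasing convex function of the submartingale $Y^\ell$ is a submartingale:
$$\E e^{8R^\tau}\leq1+C\E\big[(Y^\tau)^2e^{CY^\tau}\big]\leq1+C\E\big[(Y^{\ell_1})^2e^{CY^{\ell_1}}\big].$$
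By \eqref{quad} and \eqref{approx}, $\P(Y^{\ell_1}\geq x\sqrt\beta)\leq Ce^{-cx}$ for all $x>0$. Since $\beta$ is small, integration gives
\begin{equation}\label{R}
\E e^{8R^\tau}\leq1+C\beta .
\end{equation}

We combine \eqref{hit}, \eqref{M} and \eqref{R} by H\"older's inequality. As $\frac12-\frac37=\frac1{14}$, for small $\eta$ we obtain
$$\E\big[e^{-h(\tau-t)}1_{\mathcal E}\big]\leq e^{-ht\beta/20}\leq e^{-\beta L/40}.$$
Finally, for $L\geq160$,
$$e^{-\beta L/80}-e^{-\beta L/40}\geq\frac{\beta L}{80}e^{-\beta L/40}\geq2\beta e^{-L},$$
so \eqref{red} proves the proposition. \qed

\subsection{Proof of Proposition \ref{edge}}

We take $\kappa$ to be a small absolute constant. Let $\Delta=\{i:y_i=-1\}$ and $d=|\Delta|$, so that $S=n-2d$. Write
$$t=n-2d_0,\qquad\nu=\beta n,\qquad U=\frac1n\sum_{i\in\Delta}r_i\leq\nu .$$
Suppose that $Q\geq t^2$ and $S\geq0$. Then $S^2\geq t^2-\beta n^2\geq(1-3\kappa)n^2$, so $d\leq3\kappa n/2$. Also $d_0\leq\kappa n/2$. Since
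$$y^\top By=\beta n^2-4\sum_{i\in\Delta,\,j\notin\Delta}b_{ij}\geq n(\nu-4U),$$
the inequality $Q\geq t^2$ implies
$$U\geq\frac\nu4+(d-d_0)\Big(1-\frac{d+d_0}n\Big).$$
Using $U\leq\nu$, $d+d_0\leq2\kappa n$ and $\kappa\leq1/40$, we deduce that
\begin{equation}\label{U}
d-d_0\leq\nu,\qquad U\geq\nu/5+d-d_0 .
\end{equation}

Now fix a level $n-2d$ with $d\leq3\kappa n/2$. Given this level, each coordinate is negative with probability at most $q=3d/n\leq5\kappa$. By \eqref{neg}, convexity and $r_i/n\leq1$, for $\lambda\geq0$ and real $x$,
\begin{equation}\label{Utail}
\P(U\geq x\mid S=n-2d)\leq\exp(-\lambda x+q\nu e^\lambda).
\end{equation}
Let $P_d=\P(Q\geq t^2,\ S=n-2d)$. We bound the probability of each level by Lemma \ref{hyp}(a) and (b).

If $d<d_0$, then $\pi(n-2d)\leq(4\kappa)^{d_0-d}\pi(t)$. With $\lambda=5$ in \eqref{Utail}, for small $\kappa$,
$$\sum_{d<d_0}P_d\leq\pi(t)e^{-\nu/2}\sum_{i\geq1}(4e^5\kappa)^i\leq\tfrac12\pi(t)e^{-\nu/2}.$$

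If $d\geq d_0$, then \eqref{U} excludes $d=0$, since $\nu>0$. Using $d!/d_0!\geq(d/e)^{d-d_0}$, we have
$$\pi(n-2d)\leq(2n)^{d-d_0}\frac{d_0!}{d!}\pi(t)\leq(6e/q)^{d-d_0}\pi(t).$$
With $e^\lambda=1/q$ in \eqref{Utail}, and by \eqref{U},
$$P_d\leq\pi(t)\big(6e^2(5\kappa)^{1/5}\big)^\nu .$$
When $\nu\geq1$, at most $\nu+1\leq2^\nu$ values $d\geq d_0$ contribute. When $\nu<1$, only $d=d_0$ contributes, and Markov's inequality gives $P_{d_0}\leq5q\pi(t)\leq25\kappa\pi(t)$. In both cases, for small $\kappa$,
$$\sum_{d\geq d_0}P_d\leq\tfrac12\pi(t)e^{-\nu/2}.$$
The result follows from $\pi(t)\leq G(t)$ and $\nu\geq\beta L$. \qed

\subsection{Proof of Proposition \ref{far}}

Let $\one=(1,\dots,1)$. Suppose first that $w^\top Aw>(1-\delta)n$ for some unit vector $w\perp\one$. Then $(\sum_i|w_i|)^2\geq(1-\delta)n$. If $\sigma\in\{-1,1\}^n$ is a vector of signs of $w$, it follows that $|\sigma-\sqrt nw|^2\leq2\delta n$. Since $\|A\|\leq n$,
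$$\sigma^\top A\sigma\geq(1-\delta-2\sqrt{2\delta})n^2,$$
and so $\beta\leq4\sqrt\delta$. Moreover $\|A-ss^\top\|_{HS}=\|B\|_{HS}\leq\sqrt{2\beta}\,n$, which gives $\langle s,w\rangle^2\geq(1-\delta-\sqrt{2\beta})n$. By Bessel's inequality,
$$\frac{4k^2}n=\frac{\langle s,\one\rangle^2}n\leq n-\langle s,w\rangle^2\leq4\delta^{1/4}n .$$
Thus (i) holds.

Suppose now that there is no such $w$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. Then $Q=\eps^\top\Pi A\Pi\eps$, and all eigenvalues of $\Pi A\Pi$ are at most $(1-\delta)n$. For $0<\gamma<1$, write $\Pi A\Pi=A_1+A_2$, where $A_1$ is the spectral part corresponding to the eigenvalues of modulus larger than $\gamma n$. Since $\|\Pi A\Pi\|_{HS}\leq n$, the range $E$ of $A_1$ has dimension at most $\gamma^{-2}$, and $|\tr A_1|\leq n/\gamma$. Since $|\tr\Pi A\Pi|\leq2n$ and $\E\eps\eps^\top=\frac n{n-1}\Pi$, we have $|\E\eps^\top A_2\eps|\leq6n/\gamma$. For $\gamma=\gamma(\delta)$ small and then $L$ large, \eqref{HW} gives
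$$\P(\eps^\top A_2\eps\geq\delta t^2/2)\leq C\exp\big(-c\min(\delta^2L^2,\delta L/\gamma)\big)\leq e^{-2L}.$$

Outside this event, $Q\geq t^2$ forces the projection of $\eps$ onto $E$ to have squared norm at least $(1+\delta/2)nm^2$. There is thus a net of the unit sphere of $E$, with at most $C_\delta$ points, such that
$$\langle w,\eps\rangle\geq\sqrt{1+\delta/3}\;m\sqrt n$$
for some $w$ in the net.

To bound the tail of $\langle w,\eps\rangle$, we use the usual rebalancing of independent signs. Start from $\eps'$ and reverse a uniformly chosen set of $|\sum_i\eps_i'|/2$ coordinates having the majority sign. The result has the law of $\eps$. The construction is invariant under permutations and under a global sign change, so
$$\E[\eps'\mid\eps]=\mu_n\eps,\qquad\mu_n=1-\frac1n\E\Big|\sum_i\eps_i'\Big|\geq1-n^{-1/2}.$$
By Jensen's inequality and the concavity of $\log\cosh\sqrt x$, for a unit vector $w$,
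$$\E e^{\lambda\mu_n\sqrt n\langle w,\eps\rangle}\leq\prod_i\cosh(\lambda\sqrt nw_i)\leq(\cosh\lambda)^n .$$
Hence $\P(\langle w,\eps\rangle\geq z\sqrt n)\leq e^{-n\phi(\mu_nz)}$ for $z>0$. For large $L$, a union bound gives
$$\P(Q\geq t^2)\leq C_\delta e^{-(1+\delta/4)n\phi(m)}+e^{-2L}.$$
Now $G(t)\geq cL^{-1/2}e^{-n\phi(m)}$ and $L/2\leq n\phi(m)\leq L$. The last bound is therefore at most $C\sqrt L\,(C_\delta e^{-\delta L/8}+e^{-L})G(t)$, which proves (ii) for large $L$. \qed

\section{Proof of Theorem \ref{main} and of its consequences}

\subsection{Proof of Theorem \ref{main}}

If $\beta=0$, then $Q=S^2$ and $\P(Q\geq t^2)=2\sum_{\ell\geq t}\pi_k(\ell)$. If $k\equiv k(t)$ modulo $2$, Lemma \ref{hyp}(a) bounds this by $2G(t)=H_n(t)$, with equality exactly when $k=k(t)$. Otherwise it is at most $2G(t+2)<H_n(t)$.

Let $\beta>0$. Take $\kappa$ from Proposition \ref{edge}, then $\eta$ from Proposition \ref{near}, and put $\delta=\eta^8/16$. Let $K$ be large enough for the three propositions and Lemma \ref{hyp} to apply. In case (ii) of Proposition \ref{far}, \eqref{stab} follows from $\beta\leq1$. In case (i), we have $\beta\leq\eta^4$ and $k\leq\eta n$, so Proposition \ref{near} or Proposition \ref{edge} applies. The symmetry $\eps\mapsto-\eps$ gives
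$$\P(Q\geq t^2)\leq2\P(Q\geq t^2,\ S\geq0)\leq H_n(t)e^{-\beta L/80}.$$
This proves \eqref{stab}. In particular no family with $\beta>0$ attains $H_n(t)$, which gives \eqref{exact} and the list of maximizers. \qed

\subsection{Proof of Corollary \ref{cor}}

By scaling, take $M=1$. Let $t$ be the largest even integer not exceeding $\sqrt{n(2x+1)}$, so that $\P(Z\geq2nx)\leq\P(Z\geq t^2-n)$. This vanishes if $t>n$. If $t\leq n$ and $2x+1\geq(K+2)^2$, then $t\geq K\sqrt n$ and $t^2/(2n)\geq x-4$, so the first claim follows from Theorem \ref{main} and Lemma \ref{hyp}(c). Smaller $x$ are covered by enlarging $C$.

For fixed $x$ with $2x+1>K^2$ and large $n$, the maximum of $\P(Z\geq2nx)$ lies between $H_n(t+2)$ and $H_n(t)$. Both converge to $\P(\chi_1^2\geq2x+1)$, by the central limit theorem for the hypergeometric distribution.

The first claim gives \eqref{HRB} with $c_0=2$. Conversely, let $0<c_0<2$ and $x=\sqrt n$. Let $t$ be the least positive even integer with $t^2-n\geq c_0n(x+\log n)$. Lemma \ref{hyp}(c) gives $H_n(t)=e^{-(c_0/2+o(1))x}$, so the family $s_i^*s_j^*$ violates \eqref{HRB} for large $n$. \qed

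\subsection{An example between the thresholds}\label{example}

Let $n\to\infty$, with $t\equiv n$ modulo $4$, $t/\sqrt n\to\infty$ and $m=t/n\to0$. Take $s$ with sum zero. Put $a_{ij}=0$ if $i,j\in\{1,2,3\}$, and $a_{ij}=s_is_j$ otherwise. With $y_i=s_i\eps_i$, we have $Z+n=S^2-6$ if $y_1=y_2=y_3$, and $Z+n=S^2+2$ otherwise. Given $S=t$, the second case has probability $3/4+o(1)$. By Lemma \ref{hyp}(c), $\pi(t)=G(t)-G(t+4)=(4+o(1))mG(t)$. Hence
$$\P(Z\geq t^2-n+2)\geq2G(t+4)+\Big(\frac32+o(1)\Big)\pi(t)=2G(t)\big(1-(1+o(1))m\big).$$
On the other hand, any family $\tilde s_i\tilde s_j$ with $\tilde s\in\{-1,1\}^n$ reaches this threshold only if $|\langle\tilde s,\eps\rangle|\geq t+2$. That event has probability at most
$$2G(t+2)=2G(t)\big(1-(2+o(1))m\big).$$
So for large $n$, none of these families is extremal at the threshold $t^2-n+2$.

\section{Proof of Theorem \ref{rad}}

We run the same proof with $y_i=s_i\eps_i'$ and a single block $I_1=\{1,\dots,n\}$. The parameter $k$ plays no role. The levels are all the even integers of $[-n,n]$, the chain goes from $\ell$ to $\ell+2$ by changing one negative coordinate, and
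$$v_i=\frac1n,\qquad d_1(\ell)=\frac{n-\ell}2,\qquad\pi(\ell)=2^{-n}\binom n{d_1(\ell)},\qquad G(\ell)=\sum_{i\geq0}\pi(\ell+2i).$$
Thus $H_n'(t)=2G(t)$, and the case $\beta=0$ is an identity. Relations \eqref{Q} and \eqref{rows} are unchanged. Let us check the other inputs.

Part (a) of Lemma \ref{hyp} is not needed, since $S$ has law $\pi$. We have $\rho(n-2d)=d/(n-d+1)$. This gives (b) and the first estimate of \eqref{rho}, and shows that $\rho$ is decreasing. The proof of (c) applies with $\ell+2J$ in place of $\ell+4J$ and with $\pi(\ell)=G(\ell)-G(\ell+2)$; now $\pi(\ell)$ is within absolute factors of $(n-\ell+1)^{-1/2}e^{-n\phi(\ell/n)}$. Part (d) holds because the tail sums of a log-concave sequence are log-concave.

Given $S$, the vector $y$ is a single block with a prescribed sum, so \eqref{lin}, \eqref{HW} and \eqref{neg} apply. The proofs of Propositions \ref{near} and \ref{edge} therefore hold as written, with $\alpha=\alpha'=1$.

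In the proof of Proposition \ref{far}, let $w$ range over all unit vectors, omit the bound on $k$, and let $\Pi$ be the identity. Inequality \eqref{HW} for $\eps'$ is the classical Hanson--Wright inequality, and $\E(\eps')^\top A_2\eps'=\tr A_2$. The bound on linear forms holds directly, with $\mu_n=1$. The three propositions are then combined as in the proof of Theorem \ref{main}. \qed

\begin{thebibliography}{99}

\bibitem{Ada} R. Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015. arXiv:1409.8457.

\bibitem{DJS} D. Dzindzalieta, T. Ju\v{s}kevi\v{c}ius and M. \v{S}ileikis. Optimal probability inequalities for random walks related to problems in extremal combinatorics. \emph{SIAM J. Discrete Math.} 26, 2012. arXiv:1111.6332.

\bibitem{Fisher} R. A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, 1935.

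\bibitem{FLLR} M. Fromont, B. Laurent, M. Lerasle and P. Reynaud-Bouret. Kernels based tests with non-asymptotic bootstrap approaches for two-sample problems. In \emph{Conference on Learning Theory}, 2012.

\bibitem{HRB} P. Hodara and P. Reynaud-Bouret. Exponential inequality for chaos based on sampling without replacement. arXiv:1808.09184, 2018.

\bibitem{KS} M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem{KBW} I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.} 50, 2022.

\bibitem{Lubell} D. Lubell. A short proof of Sperner's lemma. \emph{J. Combin. Theory} 1:299, 1966.

\bibitem{Major} P. Major. A multivariate version of Hoeffding's inequality. \emph{Electron. Commun. Probab.} 11:220--229, 2006.

\bibitem{SS} H. Sambale and A. Sinulis. Concentration inequalities on the multislice and for sampling without replacement. arXiv:2010.16289.

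\bibitem{Sko} M. Sk\'orski. A sharp Hanson--Wright inequality by diagonal tilting. arXiv:2612.51047.

\bibitem{ZXDH} M. Zou, J. Xu, P. Ding and F. Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

\end{thebibliography}

\end{document}
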